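# DIFFERENTIAL PRIVACY ALONE GUARANTEES THE GAUSSIAN APPROXIMATION OF QUADRATIC STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling distribution of a statistic computed from a noisy sum is commonly approximated by keeping the noise and replacing the sum with a Gaussian. Existing guarantees for this recipe start from the assumption that the sum is already close to Gaussian. We ask what follows from the privacy of the noise alone.

We show that for every additive ε-differentially private mechanism on a convex record domain, and every quadratic statistic, the Kolmogorov-Smirnov error of the recipe is at most Cε. The constant does not depend on the sample size, the dimension, the data distribution, the noise distribution or the statistic. The rate is optimal, and the result fails for cubic statistics. It also separates the standard privacy definitions: under ρ-zCDP in dimension k ≥ 1/ρ, the worst-case error has order min{1, √(ρ log k)}. As an application, we obtain finite sample guarantees for chi-squared tests with input perturbation, with no condition on the expected cell counts.

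## 1. Introduction

Many privacy mechanisms release $S+Z$, where $S$ is a sum of independent records and $Z$ is noise. An analyst who computes $\phi(S+Z)$ needs its sampling distribution. The recipe of Wang, Kifer, Lee and Karwa [2018], used with the Central Limit Theorem, approximates it by the law of $\phi(G+Z)$, where $G$ is Gaussian with the mean and covariance of $S$.

Wang et al. support the recipe with *relative* guarantees: if $S$ is close to $G$, then $S+Z$ is close to $G+Z$. They point out that such guarantees need not survive the squaring and summing in a chi-squared statistic, and they call for stronger non-private convergence results. In some cases, however, there is no non-private convergence to start from.

**Example 1.1.** *Let $S$ be the table of counts of $n=1{,}000$ records drawn uniformly from $k=10^6$ cells. Add Laplace noise of scale $2/\epsilon$ to each cell and compute Pearson's statistic. Each count is zero with probability about $0.999$, so its Kolmogorov-Smirnov distance from its Gaussian approximation is about $1/2$. A relative guarantee gives nothing useful here.*

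None of the proofs of the relative guarantees uses the fact that the mechanism is private. Yet privacy says that each record has little influence on the release, which is the kind of hypothesis that drives limit theorems. This suggests a question: **does differential privacy, by itself, make the recipe accurate?**

We answer it for polynomial statistics. Our contributions are the following.

- For every quadratic statistic and every ε-private noise, the error is at most $C\epsilon$ for an absolute constant $C$ (Theorem 4.1). The noise may have dependent coordinates, and it need not be symmetric or smooth or have any moments. The sample size may be 1.
- The rate ε is optimal, and the usual relaxations of privacy admit no dimension-free bound. We find the exact order of the error under zCDP when $k\ge1/\rho$. Under $(\epsilon,\delta)$-privacy, the worst-case error vanishes if and only if $\epsilon\to0$ and $k\delta\to0$ (Theorem 4.2).
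- Degree two is the limit. Under the Laplace mechanism with any fixed ε, there is a cubic statistic whose error tends to 1 (Theorem 4.3).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the guarantees and Section 5 applies them. The proofs of the theorems are in Appendix A.

## 2. Related Work

Chi-squared tests on noisy tables were developed by Wang et al. [2015], Gaboardi et al. [2016] and Rogers and Kifer [2017], whose Gaussian approximations rest on limits with a fixed number of cells. The closest work to ours is Wang et al. [2018], which supplies the general recipe and identifies input perturbation followed by nonlinear postprocessing as the difficult case. Dolera and Favaro [2021] use expansions of Berry-Esseen type to study private likelihood-ratio tests. Awan et al. [2026] justify large-sample posterior approximations for additive mechanisms in fixed dimension. The central limit theorem of Dong et al. [2021] concerns a different object, the privacy curve of a high-dimensional noise distribution.

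The non-private theory for convex sets, balls and ellipsoids is well developed [Bentkus, 2005, Götze and Zaitsev, 2014, Fang and Koike, 2020], with recent advances by Ling [2026], Zhilova [2026] and Naumov et al. [2026]. These bounds depend on normalized moments of the summands. For example, the dimension-free bound of Naumov et al., applied to Pearson's statistic with cell probabilities $p_j$ and $k\ge6$, has order $k^{-1}\sum_j(np_j)^{-1}$. It becomes trivial if $n\le k$ or if a single cell is rare enough. Our bound has no moment or spectral term. It cannot be obtained from a bound that is uniform over realizations of the noise, because conditionally on the noise the error can be of constant order.

Private acceptance probabilities are Lipschitz in the data, so couplings of datasets give bounds on outputs (e.g., Acharya et al. [2018]). That argument treats all postprocessing alike, and by Theorem 4.3 it cannot give a dimension-free bound here.

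Our proof borrows several tools. The Gaussian interpolation and the resampling identity come from Stein's method (see Götze [1991], Fang and Koike [2020]). Combining group privacy with volume estimates follows Hardt and Talwar [2010]. Adding Laplace noise to the logarithm of a slowly varying scale draws on Nissim et al. [2007] and Dwork and Lei [2009].

## 3. Notation and Background

We write $\mathrm{Lap}(b)$ for the Laplace law with scale $b$. The letters $c,C$ denote positive absolute constants whose values may change.

### 3.1. Concepts in Privacy.

Records lie in a compact set $\mathcal X\subset\mathbb R^k$. A *step* is a vector $\theta(x-x')$ with $x,x'\in\mathcal X$ and $0\le\theta\le1$.

**Definition 3.1.** *A random vector $Z$ is $(\epsilon,\delta)$-private if, for every step $u$ and Borel set $E$,*
$$\mathbb P(Z+u\in E)\le e^\epsilon\,\mathbb P(Z\in E)+\delta.\tag{1}$$
*It is ε-private if this holds with $\delta=0$. It is ρ-zCDP if, for every step $u$ and every $x>0$, the Rényi divergence of order $1+x$ of $Z+u$ from $Z$ is at most $\rho(1+x)$.*

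For convex $\mathcal X$, these are exactly the usual definitions [Dwork et al., 2006, Bun and Steinke, 2016] for the mechanism $\sum_i x_i+Z$. For other domains they also require protection of fractional changes of a record. The Laplace, $K$-norm and Gaussian mechanisms provide this. So does discrete Laplace noise on a table, once an independent uniform variable on $[-\frac12,\frac12]$ is added to each cell.

We use two results of Bun and Steinke [2016]. First, ε-privacy implies $(\epsilon^2/2)$-zCDP. Second, ρ-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy for every $\delta\in(0,1)$.

### 3.2. Other Notation.

Let $X_1,\dots,X_n$ be independent records, not necessarily identically distributed, and let $S=\sum_iX_i$. Let $G$ be Gaussian with the mean and covariance of $S$. The vectors $S,G,Z$ are independent. The *error of the recipe* for a real statistic $\phi$ is
$$\Delta(\phi)=d_{KS}\big(\phi(S+Z),\phi(G+Z)\big)=\sup_t\big|\mathbb P(\phi(S+Z)\le t)-\mathbb P(\phi(G+Z)\le t)\big|.$$
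The distance $d_{KS}$ is lower semicontinuous under convergence in distribution.

A *quadratic* is any real polynomial of degree at most two. By Carbery and Wright [2001], a nonzero quadratic $f$ of a Gaussian vector of any dimension satisfies
$$\mathbb P(|f|\le x)\le C\,(x/\|f\|_{L^2})^{1/2}.\tag{2}$$

## 4. Guarantees from Privacy Alone

### 4.1. Quadratic Statistics.

Our main result is the following.

**Theorem 4.1.** *Let $0<\epsilon\le1$. Suppose that $Z$ is ε-private or, more generally, $(\epsilon,\delta)$-private with $k\delta\le\epsilon^3$. Then for every $n$, all distributions of the records, and every quadratic $Q$,*
$$\Delta(Q)\le C\epsilon.$$

The proof is in Appendix A.1.

The idea is as follows. Interpolating between $S$ and $G$ expresses the error through the change in the Hessian of a smoothed indicator when one record is resampled. For a quadratic statistic, this Hessian has two parts. The first has bounded nuclear norm, and privacy directly bounds its expected change. The second can have nuclear norm that grows with the dimension, but it varies slowly wherever $\nabla Q$ is large. We show that privacy also makes a small gradient unlikely. These estimates give $C\epsilon\log(1/\epsilon)$. Feeding that bound back into the argument removes the logarithm.

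### 4.2. Dependence on the Privacy Definition.

For each privacy definition, let $\mathcal E_k$ be the supremum of $\Delta(Q)$ over all domains in $\mathbb R^k$, sample sizes, record distributions, private noises and quadratics.

**Theorem 4.2.** *Let $k\ge3$, $0<\epsilon\le1$ and $0<\rho\le1/2$.*

1. *Under ε-privacy, $c\epsilon\le\mathcal E_k\le C\epsilon$.*
2. *Under ρ-zCDP, $\mathcal E_k\le C\sqrt{\rho\log(k/\rho)}$. If $k\ge1/\rho$, then*
$$c\min\{1,\sqrt{\rho\log k}\}\le\mathcal E_k\le C\min\{1,\sqrt{\rho\log k}\}.$$
3. *Under $(\epsilon,\delta)$-privacy, $c\min\{1,\epsilon+k\delta\}\le\mathcal E_k\le C(\epsilon+(k\delta)^{1/3})$.*

*All three lower bounds hold already for Pearson's statistic on a $k$-cell table under the uniform null hypothesis.*

The proof is in Appendix A.2.

The relaxed definitions allow the noise to protect one random cell poorly. If the noise also adds a large constant to that cell, Pearson's statistic singles it out. Pure privacy forbids such a cell. The lower bound in part 2 uses noise of this kind, and we do not claim that it holds for the Gaussian mechanism.

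### 4.3. Degradation at Degree Three.

The restriction to quadratics is necessary even for the most familiar mechanism.

**Theorem 4.3.** *Fix $\epsilon>0$. Let $S$ be the table of $n=k$ independent uniform records on $k$ cells, and let $Z$ have independent $\mathrm{Lap}(2/\epsilon)$ coordinates. For $\phi(y)=\sum_j(y_j-1)^3$, we have $\Delta(\phi)\to1$ as $k\to\infty$.*

The proof is in Appendix A.3.

Thus $S+Z$ and $G+Z$ can be nearly mutually singular, although no quadratic threshold test distinguishes them with advantage greater than $C\epsilon$.

## 5. Applications

### 5.1. Chi-squared Goodness-of-fit Test with Input Perturbation.

Let $S\sim\mathrm{Multinomial}(n,p)$, let $Z$ have independent $\mathrm{Lap}(2/\epsilon)$ coordinates, and put
$$Q(y)=\sum_{j=1}^k\frac{(y_j-np_j^0)^2}{np_j^0}.$$
The recipe rejects the hypothesis $p=p^0$ when $Q(S+Z)$ exceeds the upper α-quantile of $Q(G+Z)$, computed under $p^0$. Theorem 4.1 immediately gives the following.

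**Corollary 5.1.** *For all $n$, $k$, α and all $p^0$ with positive entries, the Type I error is within $C\epsilon$ of α. Under every alternative $p$, the power is within $C\epsilon$ of the power computed from the recipe.*

This covers Example 1.1. The same conclusion holds for the modified quadratic forms of Rogers and Kifer [2017] under a simple null. With the Gaussian mechanism, Theorem 4.2 gives the bound $C\sqrt{\rho\log(k/\rho)}$.

### 5.2. Statistics with an Estimated Scale.

A statistic is often divided by a scale estimated from the same release, as in an $F$-type ratio of sums of squares. If $Q_2>0$, the event $Q_1/Q_2\le t$ equals the event $Q_1-tQ_2\le0$. Hence the dependence between numerator and denominator costs nothing.

**Corollary 5.2.** *Under the assumptions of Theorem 4.1, $\Delta(Q_1/Q_2)\le C\epsilon$ for all quadratics $Q_1,Q_2$ with $Q_2>0$.*

### 5.3. Tests Based on a Private Distribution Function.

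Encode an observation on a grid by the indicators of the dyadic intervals that contain it, and release the sum with the ε-private Laplace mechanism. Reconstruct the distribution function by any linear rule, such as least squares. The grid versions of the Cramér-von Mises and Anderson-Darling statistics are then quadratic in the release. Their error is therefore at most $C\epsilon$, however fine the grid.

## 6. Conclusions

For quadratic statistics of a noisy sum, the pure privacy parameter bounds the error of the Gaussian recipe up to an absolute constant. No non-private limit theorem is needed. The dimension-free guarantee is lost at degree three and under the standard relaxations of privacy.

We have not computed the constant, so the theorem describes the high-privacy regime and does not certify a particular numerical ε. It does not cover lattice noise without the added uniform variables, and the exact dependence on $k\delta$ is undetermined. Finally, our Gaussian has the true mean and covariance. The effect of estimating these from the same release, raised by Wang et al. [2018] for independence testing, is a separate problem.

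## Appendix A. Proofs

### A.1. Proof of Theorem 4.1.

We first normalize the problem and then prove six lemmas.

**Normalization.** Center the records and absorb $\mathbb ES$ into $Q$. Let $V$ be the range of $\operatorname{Cov}(S)$ and let $d=\dim V\le k$. The case $d=0$ is trivial. After a linear change of coordinates, $G$ is standard Gaussian on $V$.

From now on, a *step* is a vector $\theta(x-x')$ with $0\le\theta\le1$ and with $x,x'$ in the support of the same $X_i$. The steps form a compact symmetric set that spans $V$. All gradients and Hessians are taken along $V$. We write $B[v,w]=\langle Bv,w\rangle$ and
$$Q(y+v)=Q(y)+\langle g(y),v\rangle+\tfrac12A[v,v]\qquad(v\in V),$$
with $A$ symmetric, so that $g(y+v)=g(y)+Av$. We may assume $A\ne0$, by perturbing $Q$ and using lower semicontinuity.

Call such a configuration an **ε-instance** if (1) holds for all steps with $\delta=\epsilon^3/d$, where $0<\epsilon\le1$. The ambient space containing $V$ may have any finite dimension. It suffices to prove the theorem for ε-instances.

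Choose an orthonormal basis of $V$ in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $|\lambda_1|\ge\dots\ge|\lambda_d|$. Put
$$\beta^2=\sum_l\lambda_l^2,\qquad s(y)^2=|g(y)|^2+\beta^2,\qquad\alpha=\max_{u\text{ a step}}|Au|>0.$$
Let $\mu=\frac12\sum_i\operatorname{Law}(X_i-X_i')$, where primes denote independent copies. This measure is supported on steps, and $\int vv^T\,d\mu=I$. Consequently $\int|B[v,v]|\,d\mu\le\|B\|_1$, where $\|\cdot\|_1$ is the nuclear norm. Define
$$\omega(B)=\Big(\int B[v,v]^2\,d\mu(v)\Big)^{1/2}.$$

**Consequences of privacy.** Let $Y$ be $Z$ plus any independent vector, so that $Y$ also satisfies (1). If $u$ is a sum of $j\le4/\epsilon$ steps and $h\ge0$ is bounded, iterating (1) gives
$$\mathbb Eh(Y+u)\le e^{j\epsilon}\mathbb Eh(Y)+Cj\delta\sup h.\tag{3}$$
The same holds with $Y$ and $Y+u$ interchanged. Hence, for $j\le4$ and bounded real $h$,
$$|\mathbb Eh(Y+u)-\mathbb Eh(Y)|\le C\epsilon\,\mathbb E|h(Y)|+C\delta\sup|h|.\tag{4}$$
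For steps $v,w$, averaging (3) over $u=\theta_1v+\theta_2w$ with $\theta\in[0,1/\epsilon]^2$ gives
$$\mathbb P(Y\in E)\le C\epsilon^2\sup_z\operatorname{area}\{\theta\in\mathbb R^2:z+\theta_1v+\theta_2w\in E\}+C\epsilon^2/d.\tag{5}$$
The same argument with a single step satisfying $|Av|=\alpha$ gives
$$\mathbb P(|g(Y)|<x\alpha)\le C\epsilon x+C\epsilon^2\qquad(x>0).\tag{6}$$

The first lemma gives a bound that is quadratic in $x$, after one direction has been removed.

**Lemma A.1.** *Let $q$ be an affine map into $V$ with $q(y+v)=q(y)+Lv$ for $v\in V$. There is an orthogonal projection $P$ of rank at most one such that $B=(I-P)L$ satisfies, for every $Y$ as above and every $x>0$,*
$$\mathbb P\big(|q(Y)|<x\,\omega(B)\big)\le C\epsilon^2(x^2+1/d).$$

*Proof.* Let the step $v_1$ maximize $|Lv|$, and let $P$ project onto the span of $Lv_1$. Let the step $v_2$ maximize $|Bv|$. Put $a=|Bv_2|\le|Lv_1|$ and $\omega=\omega(B)$. We may assume $\omega>0$.

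Suppose first that $\omega\le4a$. The vectors $Lv_1,Lv_2$ span a parallelogram of area $|Lv_1|a\ge\omega^2/16$. For $E=\{|q|<x\omega\}$ and these two steps, the area in (5) is at most $16\pi x^2$, as required.

Now suppose that $\omega>4a$. Draw $v,w$ independently from the probability measure $\nu(dv)=\omega^{-2}B[v,v]^2\mu(dv)$. By Cauchy-Schwarz,
$$\mathbb E\frac{|B[v,w]B[w,v]|}{|B[v,v]B[w,w]|}\le\omega^{-4}\iint B[v,v]^2B[v,w]^2\,d\mu\,d\mu=\omega^{-4}\int B[v,v]^2|Bv|^2d\mu<\frac1{16}.$$
Call $(v,w)$ *good* if the ratio on the left is at most $1/2$. Good pairs have probability at least $7/8$.

Let $E_v=\{y:|\langle(I-P)q(y),v\rangle|\le2x|B[v,v]|\}$. If $|q(y)|<x\omega$, then
$$\int\frac{\langle(I-P)q(y),v\rangle^2}{B[v,v]^2}\,d\nu(v)\le x^2,$$
so $y\in E_v$ with ν-probability at least $3/4$. For each such $y$, the event that $(v,w)$ is good and $y\in E_v\cap E_w$ therefore has probability at least $9/16-1/8=7/16$. By Fubini's theorem,
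$$\mathbb P(|q(Y)|<x\omega)\le\tfrac{16}7\sup_{(v,w)\text{ good}}\mathbb P(Y\in E_v\cap E_w).$$
Along $z+\theta_1v+\theta_2w$, the two affine forms defining $E_v$ and $E_w$ have Jacobian $B[v,v]B[w,w]-B[v,w]B[w,v]$. For a good pair its modulus is at least $\frac12|B[v,v]B[w,w]|$. The area in (5) is then at most $32x^2$. □

Let $\Pi_j$ be the projection of $V$ onto coordinates $j,\dots,d$. Apply Lemma A.1 to $q=\Pi_jg$. This gives matrices $B_j=(I-P_j)\Pi_jA$, and we put $\omega_j=\omega(B_j)$. For $j\in\mathcal J=\{j:\omega_j>0\}$, let $w_j(y)=\omega_j/|\Pi_jg(y)|$. Then
$$\mathbb P(w_j(Y)>x)\le C\epsilon^2(x^{-2}+1/d).\tag{7}$$

For $0<\tau<1$, define
$$F(y)=\mathbb P(Q(y+\tau G)\le0),\qquad m(y)=Q(y)+\tfrac{\tau^2}2\operatorname{tr}A,$$
$$\gamma(y)=\min\Big\{1,\ \frac{\tau s(y)}{|m(y)|}+\frac{\tau\beta}{|g(y)|}\Big\}.$$
The next lemma splits the Hessian of $F$. It does not use privacy.

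**Lemma A.2.** *There are a matrix function $H$ and scalar functions $r_j$ such that, for μ-almost every $v$ and all $y$,*
$$\tau^2\nabla^2F(y)[v,v]=H(y)[v,v]+\sum_{j\in\mathcal J}r_j(y)B_j[v,v].$$
*They satisfy*
$$\|H\|_{op}\le C,\qquad\|H\|_1\le C\gamma+Cd\sum_{j\in\mathcal J}e^{-cj}e^{-d/(4w_j^2)},\tag{8}$$
$$\omega_j|\nabla r_j|\le Ce^{-cj}\min\{\sqrt d,\ \gamma w_j\}.\tag{9}$$

*Proof.* Put $b=g(y)/\tau$ and $R=(I-itA)^{-1}$. The characteristic function of $Q(y+\tau G)/\tau^2$ is
$$\varphi=e^{itQ(y)/\tau^2}\prod_l(1-it\lambda_l)^{-1/2}\exp(-\tfrac12t^2b^TRb).$$
Since $R=I+itAR$, differentiation in $y$ gives
$$\tau\nabla\varphi=it\,Rb\,\varphi,\qquad\tau^2\nabla^2\varphi=\big(-t^2Rb(Rb)^T+itRA\big)\varphi.$$
Define
$$U=t^2|Rb|^2,\qquad N=\sum_l\min\{1,t^2\lambda_l^2\},\qquad D=\prod_l(1+t^2\lambda_l^2)^{-1/4}.$$
Then $|\varphi|=De^{-U/2}$, with $D\le e^{-N/8}$ and $D\le(1+t^2\beta^2)^{-1/4}$. These bounds justify differentiating twice under the integral in the inversion formula of Gil-Pelaez [1951],
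$$F=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\varphi\,\frac{dt}t.$$

Partition $(0,\infty)$ into the intervals $I_j=\{t:t|\lambda_j|\le1<t|\lambda_{j-1}|\}$ for $1\le j\le d+1$, where $|\lambda_0|=\infty$ and $\lambda_{d+1}=0$. Set $B_{d+1}=0$ and $\Pi_{d+1}=0$. On $I_j$ we have
$$N\ge j-1,\qquad U\ge\tfrac12t^2|\Pi_jb|^2.\tag{10}$$
For $t\in I_j$, put $J(t)=-tRb(Rb)^T+i(RA-B_j)$. Comparing diagonal entries gives $t\|RA-\Pi_jA\|_1\le N$. Also $t\|\Pi_jA-B_j\|_1\le t|\lambda_j|\le\sqrt N$. Hence $t\|J\|_1\le U+N+\sqrt N$.

For $j\in\mathcal J$, let $t_j=\tau\sqrt d/\omega_j$. Define
$$r_j=-\frac1\pi\operatorname{Re}\int_{I_j\cap(0,t_j]}\varphi\,dt,\qquad r_j^*=-\frac1\pi\operatorname{Re}\int_{I_j\cap(t_j,\infty)}\varphi\,dt,$$
$$H_0=-\frac1\pi\operatorname{Im}\int_0^\infty\varphi J\,dt,\qquad H=H_0+\sum_{j\in\mathcal J}r_j^*B_j.$$
The stated identity holds because $B_j[v,v]=0$ for μ-almost every $v$ when $j\notin\mathcal J$. It remains to prove the bounds.

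*Frequencies outside $I_1$.* Here $t\ge1/\beta$. Since $U$ increases with $t$, we have $U\ge|b|^2/(2\beta^2)$, and so $e^{-U/8}\le C\gamma$. Therefore
$$\int_{t\notin I_1}|\varphi|\,\|J\|_1\,dt\le C\gamma\int_{1/\beta}^\infty D^{1/2}\frac{dt}t\le C\gamma.$$
For $j\ge2$, (10) gives
$$\tau|\nabla\varphi|=\sqrt U\,De^{-U/2}\le C\gamma e^{-cj}e^{-t^2|\Pi_jb|^2/8}\quad\text{on }I_j.$$
Integrating, we get $|\nabla r_j|\le C\gamma e^{-cj}/|\Pi_jg|$.

*Frequencies in $I_1$.* Put $\sigma^2=|b|^2+\beta^2\le s^2/\tau^2$ and write $\varphi=e^{itm/\tau^2}\varphi_0$. Using $t|\lambda_1|\le1$ and $\partial_tR=iAR^2$, we find
$$|\varphi_0|\le e^{-t^2\sigma^2/8},\quad|\partial_t\varphi_0|\le2t\sigma^2|\varphi_0|,\quad\|J\|_1\le t\sigma^2+\sigma,\quad\|\partial_tJ\|_1\le3\sigma^2.$$
Thus each of the functions $f=\varphi_0J/\sigma$ and $f=t\varphi_0Rb$ satisfies $\|f\|\le Ce^{-ct^2\sigma^2}$ and $\|\partial_tf\|\le C\sigma e^{-ct^2\sigma^2}$, in the nuclear and Euclidean norms respectively. On any subinterval of $I_1$, a direct estimate and one integration by parts give
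$$\Big\|\int e^{itm/\tau^2}f\,dt\Big\|\le C\min\Big\{\frac1\sigma,\frac{\tau^2}{|m|}\Big\}\le\frac{C\gamma}\sigma.$$
The first choice of $f$ completes the proof that $\|H_0\|_1\le C\gamma$. The second gives $|\nabla r_1|\le C\gamma/(\tau\sigma)\le C\gamma/|g|$.

*The cutoffs.* On $I_j$ we have $\tau|\nabla\varphi|\le Ce^{-cj}$, so $|\nabla r_j|\le Ce^{-cj}t_j/\tau$. This completes (9). Finally, $I_j$ has length at most $1/|\lambda_j|$, and $\|B_j\|_{op}\le|\lambda_j|$. By (10),
$$\|r_j^*B_j\|_{op}\le Ce^{-cj}e^{-t_j^2|\Pi_jb|^2/4}=Ce^{-cj}e^{-d/(4w_j^2)},$$
which completes (8). □

We now interpolate between $S$ and $G$. Put
$$\kappa=\sqrt{1-\tau^2},\qquad Y=Z+\kappa S,\qquad p(\tau)=\mathbb P(Q(Y+\tau G)\le0).$$
The function $p$ is continuous on $(0,1]$ and differentiable on $(0,1)$. Let $\Gamma(\tau,\epsilon)\in(0,1]$ be the supremum of $\mathbb E\gamma(Y)$ over all ε-instances.

**Lemma A.3.** *In every ε-instance, $\tau|p'(\tau)|\le C\epsilon\big(\sqrt{\Gamma(\tau,\epsilon)}+\epsilon\big)$.*

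*Proof.* Write $\Gamma=\Gamma(\tau,\epsilon)$. The heat equation gives
$$p'(\tau)=\tau\,\mathbb E\operatorname{tr}\nabla^2F(Y)-\frac\tau\kappa\sum_i\mathbb E\langle X_i,\nabla F(Y)\rangle.$$
Let θ be uniform on $[0,1]$ and independent of everything else. Put
$$v_i=X_i''-X_i',\qquad u_i=\kappa(X_i'-X_i)+\kappa\theta v_i,\qquad Y_i=Y-\kappa X_i.$$
Since the records are centered,
$$\mathbb E\langle X_i,\nabla F(Y)\rangle=\tfrac12\mathbb E\langle v_i,\nabla F(Y_i+\kappa X_i'')-\nabla F(Y_i+\kappa X_i')\rangle=\tfrac\kappa2\,\mathbb E\nabla^2F(Y+u_i)[v_i,v_i].$$
As $v_i$ is independent of $Y$, it follows that
$$\tau p'(\tau)=\tfrac12\sum_i\mathbb E\big(\tau^2\nabla^2F(Y)-\tau^2\nabla^2F(Y+u_i)\big)[v_i,v_i].$$
We insert the decomposition of Lemma A.2.

*The term $H$.* By (7),
$$\mathbb Ee^{-d/(4w_j(Y)^2)}=\int_0^\infty e^{-x}\,\mathbb P\big(w_j(Y)>\sqrt{d/(4x)}\big)\,dx\le C\epsilon^2/d.$$
So (8) gives $\mathbb E\|H(Y)\|_1\le C(\Gamma+\epsilon^2)$. Each $u_i$ is a sum of two steps. Conditioning on everything except $Z$ and applying (4), we bound the contribution of $H$ by
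$$C\epsilon\,\mathbb E\int|H(Y)[v,v]|\,d\mu+C\delta\int|v|^2d\mu\le C\epsilon(\Gamma+\epsilon^2).$$
Here we used $\int|v|^2d\mu=d$ and $d\delta=\epsilon^3$.

*The terms $r_j$.* We have
$$|r_j(Y+u_i)-r_j(Y)|\le\int_0^1|\langle\nabla r_j(Y+xu_i),u_i\rangle|\,dx.$$
The point $Y+xu_i$ differs by three steps from $Y_i^*=Y_i+\kappa X_i'''$. By (3), the expectation of the integrand over $Z$ is at most
$$C\,\mathbb E_Z|\langle\nabla r_j(Y_i^*),u_i\rangle|+C\delta|u_i|\sup|\nabla r_j|.$$
The vector $Y_i^*$ has the law of $Y$ and is independent of $(u_i,v_i)$. Moreover $\sum_i\mathbb Eu_iu_i^T\preceq8I$ and $\sum_i\mathbb EB_j[v_i,v_i]^2=2\omega_j^2$. By Cauchy-Schwarz and (9), the contribution of $r_jB_j$ is at most
$$C\omega_j\mathbb E|\nabla r_j(Y)|+C\delta\sqrt d\,\omega_j\sup|\nabla r_j|\le Ce^{-cj}\big(\mathbb E\min\{\sqrt d,\gamma(Y)w_j(Y)\}+\epsilon^3\big).$$
For $a>0$, split according to whether $w_j(Y)\le a$. By (7), the last expectation is at most
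$$a\Gamma+\int_0^{\sqrt d}\mathbb P\big(w_j(Y)>\max\{x,a\}\big)\,dx\le a\Gamma+C\epsilon^2/a+C\epsilon^2.$$
Take $a=\epsilon/\sqrt\Gamma$ and sum over $j$. □

To remove the smoothing, we must move the threshold by an amount that depends on $s(Z)$. The next lemma does this within the class of instances.

**Lemma A.4.** *Let $\epsilon\le\eta\le1/2$, let $\xi\sim\mathrm{Lap}(1)$ be independent of everything else, and put $\Lambda_\eta=(s(Z)+\alpha/\eta)e^\xi$. Then $(Z,\Lambda_\eta)$ satisfies the privacy condition of a $2\eta$-instance, with steps $(u,0)$.*

*Proof.* A step changes $s$ by at most α. It therefore changes $\ell(z)=\log(s(z)+\alpha/\eta)$ by at most η. Put $h(z)=\mathbb P((z,e^{\ell(z)+\xi})\in E)$. Then
$$\mathbb P((Z+u,\Lambda_\eta)\in E)\le e^\eta\,\mathbb Eh(Z+u)\le e^{\eta+\epsilon}\,\mathbb Eh(Z)+e^\eta\delta,$$
and $e^\eta\delta\le(2\eta)^3/d$. □

**Lemma A.5.** *In every ε-instance with $\epsilon\le1/4$,*
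$$\Delta(Q)\le C\epsilon+C\epsilon\int_{\epsilon^6}^1\sqrt{\Gamma(\tau,2\epsilon)}\,\frac{d\tau}\tau.$$

*Proof.* It suffices to treat the threshold $0$. Put $W=\kappa S+\tau G$. Then
$$Q(z+W)-Q(z+S)=\langle g(z),(\kappa-1)S+\tau G\rangle+\kappa\tau A[S,G]+\tfrac{\tau^2}2\big(A[G,G]-A[S,S]\big).$$
Both quadratic forms in the last term have mean $\operatorname{tr}A$, and $\operatorname{Var}A[G,G]=2\beta^2$. Also
$$\operatorname{Var}A[S,S]\le2\beta^2+\sum_i\operatorname{Var}A[X_i,X_i]\le2\beta^2+2\omega(A)^2.$$
The second inequality holds because the conditional mean of $A[X_i-X_i',X_i-X_i']$ given $X_i$ is $A[X_i,X_i]$ plus a constant. Since $P_1$ has rank at most one, $\omega(P_1A)\le\alpha$, and so $\omega(A)\le\omega_1+\alpha$. Thus
$$\mathbb E\big(Q(z+W)-Q(z+S)\big)^2\le C\tau^2\big(s(z)^2+\omega_1^2+\alpha^2\big).$$

Let $T=\epsilon^4\Lambda_\epsilon$. By (6) and Lemma A.1, with probability at least $1-C\epsilon$ we have both $s(Z)\ge\max\{\alpha,\omega_1\}$ and $|\xi|\le\log(1/\epsilon)$. On this event,
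$$\epsilon^5s(Z)\le T\le2\epsilon^2s(Z).$$
Take $\tau=\epsilon^6$ and condition on $(Z,\xi)$. Chebyshev's inequality, and (2) with $\operatorname{Var}Q(z+G)\ge s(z)^2/2$, give
$$\mathbb P\big(|Q(Z+W)-Q(Z+S)|>T\big)\le C\epsilon,\qquad\mathbb P\big(|Q(Z+G)|\le T\big)\le C\epsilon.$$
Consequently $|\mathbb P(Q(Z+S)\le0)-\mathbb P(Q(Z+G)\le0)|$ is at most
$$C\epsilon+\max_\pm\big|\mathbb P(Q(Z+W)\pm T\le0)-\mathbb P(Q(Z+G)\pm T\le0)\big|.$$
By Lemma A.4, the noise $(Z,\Lambda_\epsilon)$ and the quadratics $(y,y')\mapsto Q(y)\pm\epsilon^4y'$ form $2\epsilon$-instances. Integrate the bound of Lemma A.3 for these instances over $[\epsilon^6,1]$, and use $\epsilon^2\log(1/\epsilon)\le\epsilon$. □

Since $\Gamma\le1$, we already have a preliminary bound. For every ε-instance with $\epsilon\le1/4$ and every $\kappa\in(0,1]$,
$$d_{KS}\big(Q(Z+\kappa S),Q(Z+\kappa G)\big)\le C\epsilon\log(1/\epsilon).\tag{11}$$
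For $\kappa<1$ this follows by using the noise $Z/\kappa$ and the quadratic $Q(\kappa\,\cdot)$, because $\kappa u$ is a step whenever $u$ is. We now use (11) to show that Γ is small.

**Lemma A.6.** $\Gamma(\tau,\epsilon)\le C(\tau^{1/16}+\epsilon^{1/4})$.

*Proof.* We may assume $\tau\le1/2$ and $\epsilon\le1/64$. We have $\gamma(Y)\le2\sqrt\tau$ unless
$$|g(Y)|^2\le\tau\beta^2\qquad\text{or}\qquad|m(Y)|\le\sqrt\tau\,s(Y).$$

The function $|g|^2$ is a quadratic with nonzero Hessian, and $\mathbb E|g(z+\kappa G)|^2\ge\kappa^2\beta^2$. By (11) and (2), the first event has probability at most $C\epsilon\log(1/\epsilon)+C\sqrt\tau$.

For the second event, put $\Lambda=\Lambda_{\sqrt\epsilon}$. We have $\mathbb E[s(Y)^2\mid Z]\le2s(Z)^2$. So, outside an event of probability $C\tau^{1/8}$, both $s(Y)\le\tau^{-1/4}s(Z)$ and $e^\xi\ge\tau^{1/8}$ hold. Together they imply $\sqrt\tau\,s(Y)\le\tau^{1/8}\Lambda$.

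By Lemma A.4, we can apply (11), with parameter $2\sqrt\epsilon$, to the noise $(Z,\Lambda)$ and the quadratics $m(y)\pm\tau^{1/8}y'$. This gives
$$\mathbb P\big(|m(Y)|\le\tau^{1/8}\Lambda\big)\le\mathbb P\big(|m(Z+\kappa G)|\le\tau^{1/8}\Lambda\big)+C\sqrt\epsilon\log(1/\epsilon).$$
By (6), $\Lambda\le2s(Z)e^\xi$ outside an event of probability $C\sqrt\epsilon$. Also $\operatorname{Var}m(z+\kappa G)\ge s(z)^2/4$. By (2), the probability on the right is therefore at most $C\sqrt\epsilon+C\tau^{1/16}\,\mathbb Ee^{\xi/2}$. Since $\mathbb Ee^{\xi/2}$ is finite, the lemma follows. □

*Proof of Theorem 4.1.* The claim is trivial for $\epsilon>1/4$. Otherwise, Lemmas A.5 and A.6 give
$$\Delta(Q)\le C\epsilon+C\epsilon\int_{\epsilon^6}^1\big(\tau^{1/32}+\epsilon^{1/8}\big)\frac{d\tau}\tau\le C\epsilon.\qquad\square$$

### A.2. Proof of Theorem 4.2.

We begin with a lower bound for one noisy count.

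**Lemma A.7.** *Let $0<p\le1/3$, $0<a\le1$ and $n=\lceil1/(pa^2)\rceil$. Let $K$ be a centered $\mathrm{Binomial}(n,p)$ variable, let $K'\sim N(0,np(1-p))$, and let $L\sim\mathrm{Lap}(1/a)$ be independent of both. Then $d_{KS}(K+L,K'+L)\ge ca$.*

*Proof.* Let $f$ be the characteristic function of a centered Bernoulli$(p)$ variable. Its third moment is $m_3=p(1-p)(1-2p)\ge2p/9$. We have
$$|f(t)-1|\le pt^2,\qquad|\operatorname{Im}f(t)|\le p|t|^3,\qquad\operatorname{Im}f(t)=-m_3t^3/6+O(p|t|^5).$$
Use the identity $\operatorname{Im}f^n=(\operatorname{Im}f)\sum_{j=0}^{n-1}f^j\bar f^{\,n-1-j}$ and the bounds $a^{-2}\le np\le2a^{-2}$. They give, uniformly in $t$,
$$\mathbb E\sin(t(K+L))=\frac{\operatorname{Im}f(t)^n}{1+t^2/a^2}=-\frac{nm_3t^3}6+O\Big(\frac{np|t|^5}{a^2}\Big).$$
For $b>0$, let $\psi(y)=by\,e^{-b^2y^2/2}=\mathbb E[\zeta\sin(b\zeta y)]$, where $\zeta\sim N(0,1)$. Then
$$|\mathbb E\psi(K+L)|\ge npb^3(1/9-Cb^2/a^2).$$
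This is at least $ca$ when $b$ is a small fixed multiple of $a$. By symmetry, $\mathbb E\psi(K'+L)=0$. Since ψ has total variation less than 3, the claim follows. □

*Upper bounds.* Part 1 is Theorem 4.1. For part 3, apply that theorem with $\max\{\epsilon,(k\delta)^{1/3}\}$ in place of ε. For part 2, take $\delta=\rho^{3/2}/k$ and $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}$. Then $\sqrt\rho\le\epsilon\le C\sqrt{\rho\log(k/\rho)}$, and so $k\delta\le\epsilon^3$. Whenever the resulting ε exceeds 1, the bound is trivial.

*Lower bounds.* Let the records be uniform on the $k$ coordinate vectors. Choose a cell $j^*$ uniformly at random. Given $j^*$, let the coordinates of $Z$ be independent, with
$$Z_{j^*}=T+L,\quad L\sim\mathrm{Lap}(1/a),\qquad Z_j\sim\mathrm{Lap}(1/a_0)\quad(j\ne j^*).$$
As the constant $T$ tends to infinity,
$$\frac1{2T}\Big(\sum_j(S_j-n/k+Z_j)^2-T^2\Big)\longrightarrow S_{j^*}-n/k+L,$$
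and the same holds with $G$ in place of $S$. The left side is an increasing affine function of Pearson's statistic. By Lemma A.7 and lower semicontinuity, the error is at least $ca$ for $a\le1$, a suitable $n$, and large $T$. It remains to choose $a$ and $a_0$.

For part 1, take $a=a_0=\epsilon/2$. The noise is then a mixture of translates of the Laplace mechanism, so it is ε-private.

For part 2, take $a_0^2=\rho/2$ and $a=\min\{1,\frac14\sqrt{\rho\log k}\}$. A step changes two cells, each by at most 1. Revealing $j^*$ can only increase the Rényi divergence $D_{1+x}$, so
$$e^{xD_{1+x}}\le e^{\rho x(1+x)/2}\Big(1+\frac2k(e^{ax}-1)\Big).$$
We check that the last factor is at most $e^{\rho x(1+x)/2}$.

- Suppose $ax\le\frac14\log k$. Since $k\ge1/\rho$, we have $a\le\frac14\rho\sqrt{k\log k}\le\frac14\rho k^{3/4}$. Hence $\frac2k(e^{ax}-1)\le2axk^{-3/4}\le\rho x/2$.
- Suppose $ax>\frac14\log k$. Since $\frac14\log k\ge4a^2/\rho$, we have $a<\rho x/4$. The factor is then at most $e^{ax}\le e^{\rho x^2/4}$.

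Thus the noise is ρ-zCDP.

For part 3, the bound $c\epsilon$ follows from part 1. For the remaining term we may assume $\delta\le2/k$. With probability $k\delta/2$, use the noise above with $L=0$ and $a_0=\epsilon/2$. Otherwise use the ordinary Laplace mechanism. A given step touches an unprotected cell with probability at most δ, so this noise is $(\epsilon,\delta)$-private.

Take $n=1$. Then $S_{j^*}$ has an atom of mass at least $2/3$, while $G_{j^*}$ is continuous, so their distance is at least $1/3$. On the ordinary Laplace branch, the normalized statistic tends to $-\infty$ for both $S$ and $G$. Letting $T\to\infty$ gives $\mathcal E_k\ge k\delta/6$. □

### A.3. Proof of Theorem 4.3.

By symmetry, $\mathbb E\phi(G+Z)=0$. The third central moment of the binomial gives
$$\mathbb E\phi(S+Z)=k(1-1/k)(1-2/k).$$

Both variances are $O(k)$, with constants depending on ε. For $\phi(S+Z)$, apply the Efron-Stein inequality to the $k$ records and the $k$ noise variables. Resampling any one of them changes at most two summands, and the counts in the affected cells have bounded moments of every fixed order.

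For $\phi(G+Z)$, condition on $Z$. Since $\operatorname{Cov}(G)\preceq I$, the Gaussian Poincaré inequality bounds the mean conditional variance by $9\sum_j\mathbb E(G_j-1+Z_j)^4=O(k)$. The conditional mean is a sum of $k$ independent variables of bounded variance.

Chebyshev's inequality at the threshold $k/2$ now gives $\Delta(\phi)\ge1-O(1/k)$. □
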